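# Estimating the regression error distribution in nonparametric errors-in-variables regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Prediction limits, model checks and bootstrap schemes all draw on the distribution of the regression error. When the covariate is mismeasured, residuals no longer reveal this distribution. We determine the minimax risk for estimating it, up to constant factors, separately for each regression curve and each bounded design. We assume that the measurement error has a known, ordinary smooth distribution of order $\beta>1$ with a positive density and regular tails, that the curve has more than $\beta+1/2$ Sobolev derivatives, and that the characteristic function of the regression error is $O(|t|^{-a})$, where $a\ge\beta+1$. An estimator that knows neither the curve nor the design then matches an oracle that knows both. For smooth curves and smooth design densities, the rate depends on the shape of the curve. One nondegenerate peak or valley, at which the design density is positive, gives mean integrated squared error $O(n^{-1}\log n)$ for the distribution function, however large $\beta$ is. Without stationary points the optimal rate is $n^{-(2a+1)/(2a+2\beta)}$. For $\beta>3/2$ we show that the condition $a\ge\beta+1$ is sharp.

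**Key words:** Deconvolution, distribution function, measurement error, minimax risk, oracle inequality, root-$n$ consistency, stationary phase.

**Short title:** Regression error distribution

## 1 Introduction

The distribution of the regression error describes how responses scatter about their mean. It is needed to predict a new response, to test for normality and to simulate from a fitted model. When the covariate $X$ is recorded exactly, this distribution can be estimated from residuals about as well as if the regression curve $g$ were known; see Akritas and Van Keilegom (2001) and Efromovich (2005). We ask how well it can be estimated when $X$ is observed with error, so that the regression error $V=Y-g(X)$ could not be computed even if $g$ were given.

Work on nonparametric errors-in-variables regression has mostly concerned the curve; see Fan and Truong (1993) for estimation, and Delaigle, Hall and Jamshidi (2015) and Kato and Sasaki (2019) for confidence bands. Our question arises from Section 3.1 of Delaigle et al. (2015), whose bootstrap requires draws from the distribution $F_V$ of $V$. They considered deconvolving the law of $g(X)$ from that of $Y$, set this aside partly because of slow convergence, and matched three moments instead. Delaigle and Hall (2011) estimated the variance of $V$. Koul, Song and Zhu (2018) used a deconvolution estimator of its density to test goodness of fit when $g$ is linear. To our knowledge, optimal rates for $F_V$ have not been obtained when $g$ is nonparametric.

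It turns out that the linear model is a least favourable case. Near a peak or valley, many values of $X$ give almost the same value of $g(X)$. Fine detail of $F_V$ then survives in the data, and smoothing by the measurement error does not remove it.

Our results are for a known, ordinary smooth measurement error of order $\beta>1$, and a curve with more than $\beta+1/2$ derivatives. Let $a$ be the rate of decay of the characteristic function of $V$. There are four contributions. (1) For $a\ge\beta+1$ we construct an estimator whose risk is bounded by an explicit functional of the curve and the design. The design need not have a density; see Sections 3 and 4.1. (2) For each curve and each bounded design, under a regularity condition on the measurement error density, we show that the bound is optimal even among estimators that know both; see Section 4.1. (3) For smooth curves and designs we evaluate the functional in terms of the stationary points of the curve; see Section 4.2. (4) For $\beta>3/2$ and $a<\beta+1$ we show that ignorance of the curve can cost a power of $n$. That power is small if the curve and a locally positive design density are very smooth; see Section 4.3. Conditions are collected in Appendix A and proofs in Appendix B.

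## 2 Model and outline of methodology

### 2.1 Model and notation

The data are $n\ge3$ independent copies of $(W,Y)$, where
$$W=X+U,\qquad Y=g(X)+V, \tag{2.1}$$
the variables $X,U,V$ are independent, and $E(V)=0$. The density $f_U$ of $U$ is known, while $g$, $F_X$ and $F_V$ are not.

Write $\phi_U$ and $\phi_V$ for characteristic functions, and $\phi_\nu(u)=\int e^{iux}d\nu(x)$ for the Fourier transform of a measure or function $\nu$. Let $\psi\nu$ be the measure with density $\psi$ relative to $\nu$. Put $e_u(x)=e^{iux}$, $\langle u\rangle=(1+u^2)^{1/2}$ and
$$\|\nu\|_r^2=\frac1{2\pi}\int\langle u\rangle^{2r}|\phi_\nu(u)|^2\,du .$$
This is the norm of the Sobolev space $H^r$, so that $\|\cdot\|_0$ is the $L^2$ norm. The supremum norm is $\|\cdot\|_\infty$.

We assume that $|\phi_U(u)|\asymp\langle u\rangle^{-\beta}$, where $\beta>1$, and that $F_V$ belongs to
$$\mathcal F_a=\{F_V:\ E(V)=0,\ E(V^2)\le M,\ |\phi_V(t)|\le M\langle t\rangle^{-a}\text{ for all }t\},\qquad a>1 .$$

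Fix a compact interval $\mathcal I$ and an infinitely differentiable window $\omega$, supported in the interior of $\mathcal I$, with $0\le\omega\le1$. Put $\mu=\omega F_X$. We call the design *covered* if $\omega(X)=1$ almost surely. This can be arranged whenever $X$ has known bounds.

Let $\mathcal G$ be the set of real functions $\gamma$ that vanish outside $\mathcal I$ and satisfy $\|\gamma\|_s\le L$, where $s>\beta+1/2$. On the support of $\omega$, the curve $g$ is assumed to agree with a member of $\mathcal G$. In integrals against $\mu$ we identify the two.

### 2.2 Deconvolution based on the responses alone

Since $\phi_Y=\phi_V\phi_{g(X)}$, one might divide an estimator of $\phi_Y$ by an estimator of $\phi_{g(X)}$. However, the divisor can have zeros. Moreover, if $g$ is smooth with nonvanishing derivative and $X$ has a smooth, compactly supported density, the divisor decays faster than every power of $|t|$.

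### 2.3 Deconvolution based on the joint distribution

The joint law of $(W,Y)$ provides a whole family of equations for $\phi_V(t)$. For each $u$,
$$E\{e^{itY}\omega(X)e^{iuX}\}=\phi_V(t)A_t(u),\qquad A_t(u)=\int e^{iux+itg(x)}\,d\mu(x). \tag{2.2}$$
The left-hand side has an unbiased estimator with variance $O(\langle u\rangle^{2\beta}/n)$. We therefore solve (2.2) by least squares with weight $\langle u\rangle^{-2\beta}$, much as Delaigle and Meister (2008) pooled observations in heteroscedastic deconvolution. The precision of the solution is governed by
$$\kappa(t)=\frac1{2\pi}\int|A_t(u)|^2\langle u\rangle^{-2\beta}\,du=\|e^{itg}\mu\|_{-\beta}^2 . \tag{2.3}$$

Informally, a stretch of curve with slope $g'(x)$ contributes to $A_t(u)$ near $u=-tg'(x)$. A stretch with nonzero slope is thus damped by the factor $|t|^{-2\beta}$ in (2.3), whereas a stationary point escapes the damping. Zeros of $g'$ also play a part in the identification analysis of Schennach and Hu (2013).

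## 3 Details of methodology

### 3.1 Pilot estimator of the curve

For $\psi\in H^s$ define
$$D\psi(w)=\frac1{2\pi}\int e^{-iuw}\,\frac{\phi_\psi(u)}{\phi_U(-u)}\,du .$$
The integral converges absolutely, and $E\{D\psi(x+U)\}=\psi(x)$. This is the device behind the deconvolution kernel of Stefanski and Carroll (1990).

Split the sample into three parts of nearly equal size, and let $\mathbb P_l$ denote averaging over part $l$. Choose $\hat g\in\mathcal G$ to minimise
$$Q(\gamma)=\mathbb P_1\{D(\omega\gamma^2)(W)-2Y\,D(\omega\gamma)(W)\} \tag{3.1}$$
to within $n^{-1/2}$. Taking the first suitable member of a countable dense subset of $\mathcal G$ makes $\hat g$ measurable. Butucea and Taupin (2008) used criteria of this kind for parametric curves.

### 3.2 Estimating the two sides of (2.2)

For $l=2,3$ put
$$\hat A_{t,l}(u)=\mathbb P_l\Big[D\{\omega e_ue^{it\hat g}(1-it\hat g)\}(W)+itY\,D(\omega e_ue^{it\hat g})(W)\Big]. \tag{3.2}$$
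Given $\hat g$, its mean is $\int e_ue^{it\hat g}\{1+it(g-\hat g)\}\,d\mu$, so the error of the pilot enters only at second order. This is a one-step correction with sample splitting, as in Bickel (1982) and Chernozhukov et al. (2018). We estimate the left-hand side of (2.2) by
$$\hat B_t(u)=\mathbb P_3\{e^{itY}D(\omega e_u)(W)\}.$$

### 3.3 Estimators of $\phi_V$, $F_V$ and $f_V$

For $t>0$ and a constant $K$, define
$$(A,B)_t=\frac1{2\pi}\int_{|u|\le K\langle t\rangle^{2\beta}}A(u)\overline{B(u)}\,\langle u\rangle^{-2\beta}\,du,\qquad |A|_t^2=(A,A)_t .$$
Put $(z_t,r_t)=(1,Mt)$ if $t\le1$, and $(z_t,r_t)=(0,M\langle t\rangle^{-a})$ if $t>1$. Then $\phi_V(t)$ lies in the closed disc with centre $z_t$ and radius $r_t$. Let $\hat\phi_V(t)$ be the point of that disc nearest to
$$\tilde\phi_V(t)=z_t+\frac{(\hat B_t-z_t\hat A_{t,3},\ \hat A_{t,2})_t}{|\hat A_{t,2}|_t^2}, \tag{3.3}$$
where $0/0=0$. Centring at $z_t$ makes the error vanish at the right rate as $t\to0$. Finally, set
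$$\hat F_V(v)=\frac12-\frac1\pi\int_0^\infty\operatorname{Im}\{e^{-itv}\hat\phi_V(t)\}\,\frac{dt}t,\qquad \hat f_V=\hat F_V' . \tag{3.4}$$

## 4 Theoretical properties

### 4.1 Minimax risk for a given curve and design

Write $F_V^{(0)}=F_V$ and $F_V^{(1)}=f_V$. For $d=0,1$ define
$$R_{n,d}=\int_0^\infty\min\Big\{\langle t\rangle^{-2a},\ \frac1{n\kappa(t)}\Big\}\,\langle t\rangle^{2d-2}\,dt . \tag{4.1}$$
This has the form of a minimax risk over a hyperrectangle (Donoho, Liu and MacGibbon, 1990). It depends on the curve and the design only through $\kappa$. The constants in the next two theorems depend only on the quantities fixed in Appendix A, and not on $n$, $g$, $F_X$ or $F_V$.

**Theorem 4.1.** *Assume (A1) and Conditions B and C, with $a\ge\beta+1$, and fix $K$ sufficiently large. Then, for all $t>0$,*
$$E|\hat\phi_V(t)-\phi_V(t)|^2\le C\min(t^2,1)\,\min\Big\{\langle t\rangle^{-2a},\ \frac1{n\kappa(t)}\Big\}, \tag{4.2}$$
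*and $E\|\hat F_V^{(d)}-F_V^{(d)}\|_0^2\le CR_{n,d}$ for $d=0,1$. If $g$ and $F_X$ are known, and $\hat A_{t,2}$ is replaced by $A_t$ in (3.3), the same bounds hold for every $a>1$.*

**Theorem 4.2.** *Assume Conditions A and B, let $a>1$, and let $M$ be sufficiently large. Fix any curve $g$ and any covered design $F_X$ allowed by these conditions. Then, for $d=0,1$,*
$$\inf_{\hat G}\ \sup_{F_V\in\mathcal F_a}E\|\hat G-F_V^{(d)}\|_0^2\ \ge\ c\,R_{n,d},$$
*where $c>0$ and the infimum is over all estimators, including those that use $g$ and $F_X$.*

By monotone convergence, $nR_{n,0}$ increases to $\int_0^\infty\{\langle t\rangle^2\kappa(t)\}^{-1}dt$. This gives a criterion for root-$n$ consistency.

**Corollary 4.1.** *Under the assumptions of both theorems, $F_V$ can be estimated with mean integrated squared error $O(n^{-1})$, uniformly over $\mathcal F_a$, if and only if*
$$\int_1^\infty\frac{dt}{t^2\kappa(t)}<\infty .$$

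For ordinary deconvolution, Hall and Lahiri (2008) obtained a criterion of the same form, with the squared characteristic function of a known noise in place of $\kappa$; see also Dattner, Goldenshluger and Juditsky (2011). In our problem the operator to be inverted is unknown, and the criterion can hold however large $\beta$ is.

### 4.2 Effect of the shape of the curve

Call $x_0$ a *stationary point of order* $m\ge2$ if $g$ has $m+2$ continuous derivatives near $x_0$, and $g^{(m)}(x_0)$ is the first nonzero derivative there. A nondegenerate peak or valley has order 2.

**Corollary 4.2.** *(i) Assume the conditions of Theorem 4.1. Suppose that $g$ has a stationary point $x_0$ of order $m$, that $\omega(x_0)>0$, and that near $x_0$ the variable $X$ has a positive, continuously differentiable density. Then, uniformly over $\mathcal F_a$,*
$$E\|\hat F_V-F_V\|_0^2=\begin{cases}O(n^{-1}\log n)&\text{if }m=2,\\ O(n^{-1})&\text{if }m\ge3.\end{cases}$$

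*(ii) Assume the conditions of Theorems 4.1 and 4.2. Let $X$ be supported on $[x_1,x_2]$, with a density that is continuously differentiable on this interval and positive in its interior. Let $g$ be infinitely differentiable near $[x_1,x_2]$, and suppose that all zeros of $g'$ in $[x_1,x_2]$ are interior and of finite order. Then the minimax mean integrated squared errors over $\mathcal F_a$ have the following exact orders, which are attained by (3.4).*

| Curve and design | $\kappa(t)$ | Risk for $F_V$ | Risk for $f_V$ |
|---|---|---|---|
| Highest order of a stationary point is $m\ge3$ | $\langle t\rangle^{-2/m}$ | $n^{-1}$ | $n^{-(2a-1)/(2a+2/m)}$ |
| Highest order is $2$ | $\langle t\rangle^{-1}$ | $n^{-1}\log n$ | $n^{-(2a-1)/(2a+1)}$ |
| No stationary point; $f_X$ jumps at an endpoint | $\langle t\rangle^{-2}$ | $n^{-(2a+1)/(2a+2)}$ | $n^{-(2a-1)/(2a+2)}$ |
| No stationary point; $f_X\in C^\infty(\mathbb R)$ | $\langle t\rangle^{-2\beta}$ | $n^{-(2a+1)/(2a+2\beta)}$ | $n^{-(2a-1)/(2a+2\beta)}$ |

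Only the last row, which includes linear regression with nonzero slope and a smooth design, involves $\beta$. For example, let $U$ be the sum of two independent Laplace variables, so that $\beta=4$, and take $a=5$. With a smooth design, the optimal risk for $F_V$ is $n^{-11/18}$ for a sloping line and $n^{-1}\log n$ for a parabola whose vertex is inside the design.

**Remark 1.** Part (i) allows $X$ to be unbounded. It applies to all four curves simulated by Delaigle et al. (2015), under each of their ordinary smooth error laws. The estimator does not have to locate the stationary point. It can also be run with $a=\beta+1$ whenever $V$ is at least that smooth, without changing the rates in (i).

**Remark 2.** A nondegenerate turning point gives the density of $g(X)$ an inverse square root singularity. A singularity of the same type underlies the rate $(n^{-1}\log n)^{1/2}$ in Wicksell's problem; see Groeneboom and Jongbloed (1995).

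### 4.3 Rough regression errors

Theorem 4.1 asks $V$ to be one degree smoother than $U$. The next result shows that, for $\beta>3/2$, this requirement cannot be relaxed, even if the design is known and the curve is known to be very close to a parabola.

**Theorem 4.3.** *Assume Condition A with $\beta>3/2$. Let $1<a<\beta+1$ and $s>\max(5,\beta+1/2)$. Let the design be covered, with an even density $f_X\in C^\infty(\mathbb R)$ that is constant and positive near zero. Suppose that $g_0\in\mathcal G$ satisfies $\|g_0\|_s<L$ and $g_0(x)=x^2$ on the support of $f_X$. Put $\mathcal G_n=\{g\in\mathcal G:\|g-g_0\|_s\le n^{-1/4}\}$. If $M$ is sufficiently large, there is an $\epsilon>0$ such that, for all large $n$,*
$$\sup_{g\in\mathcal G_n}\ \inf_{\hat G}\ \sup_{F_V\in\mathcal F_a}E\|\hat G-F_V\|_0^2\le C\,\frac{\log n}{n}, \tag{4.3}$$
$$\inf_{\hat G}\ \sup_{g\in\mathcal G_n}\ \sup_{F_V\in\mathcal F_a}E\|\hat G-F_V\|_0^2\ge n^{-1+\epsilon}. \tag{4.4}$$

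The proof places small ripples in the curve on both sides of the vertex, and nearly cancels their effect on the data by changing $F_V$. Smoothness limits the damage that such ripples can do.

**Theorem 4.4.** *Assume (A1) and Conditions B, C and D, with any $a>1$. Put $\epsilon_s=(4\beta+1)/(2s+2\beta+1)$. There is an estimator $\check F_V$, not using $g$ or $F_X$, such that*
$$E\|\check F_V-F_V\|_0^2\le C\,(R_{n,0}+n^{-1+\epsilon_s}).$$
*If $s$ exceeds a number depending only on $a$ and $\beta$, then also $E\|\check F_V'-f_V\|_0^2\le CR_{n,1}$.*

Thus, if the curve and a positive design density are infinitely differentiable near a stationary point of finite order, the risk for $F_V$ can be made $O(n^{-1+\epsilon})$ for any $\epsilon>0$. This holds even when $V$ is much rougher than $U$.

**Remark 3.** We do not know whether the condition $s>\beta+1/2$ in Theorem 4.1 can be weakened, or whether Theorem 4.3 extends to $1<\beta\le3/2$. Supersmooth measurement errors are not covered. Our estimators use the constants that define the function classes, and we have not studied their numerical performance.

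## References

Akritas, M.G. and Van Keilegom, I. (2001). Non-parametric estimation of the residual distribution. *Scand. J. Statist.*, **28**, 549–567.

Bahouri, H., Chemin, J.-Y. and Danchin, R. (2011). *Fourier Analysis and Nonlinear Partial Differential Equations*. Springer, Heidelberg.

Bickel, P.J. (1982). On adaptive estimation. *Ann. Statist.*, **10**, 647–671.

Butucea, C. and Taupin, M.-L. (2008). New M-estimators in semi-parametric regression with errors in variables. *Ann. Inst. H. Poincaré Probab. Statist.*, **44**, 393–421.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics J.*, **21**, C1–C68.

Dattner, I., Goldenshluger, A. and Juditsky, A. (2011). On deconvolution of distribution functions. *Ann. Statist.*, **39**, 2477–2501.

Delaigle, A. and Hall, P. (2011). Estimation of observation-error variance in errors-in-variables regression. *Statist. Sinica*, **21**, 1023–1063.

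Delaigle, A., Hall, P. and Jamshidi, F. (2015). Confidence bands in non-parametric errors-in-variables regression. *J. Roy. Statist. Soc. Ser. B*, **77**, 149–169.

Delaigle, A. and Meister, A. (2008). Density estimation with heteroscedastic error. *Bernoulli*, **14**, 562–579.

Donoho, D.L., Liu, R.C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.*, **18**, 1416–1437.

Efromovich, S. (2005). Estimation of the density of regression errors. *Ann. Statist.*, **33**, 2194–2227.

Fan, J. and Truong, Y.K. (1993). Nonparametric regression with errors in variables. *Ann. Statist.*, **21**, 1900–1925.

Groeneboom, P. and Jongbloed, G. (1995). Isotonic estimation and rates of convergence in Wicksell's problem. *Ann. Statist.*, **23**, 1518–1542.

Hall, P. and Lahiri, S.N. (2008). Estimation of distributions, moments and quantiles in deconvolution problems. *Ann. Statist.*, **36**, 2110–2134.

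Kato, K. and Sasaki, Y. (2019). Uniform confidence bands for nonparametric errors-in-variables regression. *J. Econometrics*, **213**, 516–555.

Koul, H.L., Song, W. and Zhu, X. (2018). Goodness-of-fit testing of error distribution in linear measurement error models. *Ann. Statist.*, **46**, 2479–2510.

Neumann, M.H. (1997). On the effect of estimating the error density in nonparametric deconvolution. *J. Nonparam. Statist.*, **7**, 307–330.

Schennach, S.M. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *J. Amer. Statist. Assoc.*, **108**, 177–186.

Stefanski, L.A. and Carroll, R.J. (1990). Deconvoluting kernel density estimators. *Statistics*, **21**, 169–184.

Stein, E.M. (1993). *Harmonic Analysis*. Princeton University Press, Princeton.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

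## A Conditions

The following are fixed throughout: $f_U$, $\mathcal I$, $\omega$, the numbers $a,s,L,M,C_1,C_2$, and a real function $\omega_1\in C_c^\infty(\mathbb R)$ that equals 1 on $\mathcal I$.

**Condition A**

- (A1) For some $\beta>1$ and all $u$, $\ C_1^{-1}\langle u\rangle^{-\beta}\le|\phi_U(u)|\le C_1\langle u\rangle^{-\beta}$.
- (A2) The density $f_U$ is positive. Outside a compact set it has $\lceil\beta\rceil$ continuous derivatives, each bounded in absolute value by $C_1f_U$.

**Condition B**

- (B1) On the support of $\omega$, $g$ agrees with a member of $\mathcal G$, where $s>\beta+1/2$.
- (B2) $E\{\omega(X)\}\ge C_2^{-1}$ and $E\{g(X)^2\}\le C_2$.

**Condition C**

- $F_V\in\mathcal F_a$.

**Condition D** (used only in Theorem 4.4)

- On the support of $\omega_1$, $X$ has a density $f_X$. It satisfies $\|\omega_1f_X\|_s\le L$, $\|\omega_1gf_X\|_s\le L$, and $f_X\ge1/L$ on $\mathcal I$.

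Condition (A1) implies that $f_U$ is bounded and continuous. Condition (A2) is needed only for lower bounds. Both hold for the Laplace density and its convolution powers, each of which is a positive polynomial in $|x|$ times an exponential in $-|x|$.

## B Proofs

### B.1 Preliminaries

The letters $C$ and $c$ denote positive constants whose values may change. We use three standard facts; for the first and third see Bahouri, Chemin and Danchin (2011, Section 2.8).

- (S1) For $r>0$, $\|\psi_1\psi_2\|_r\le C(\|\psi_1\|_\infty\|\psi_2\|_r+\|\psi_1\|_r\|\psi_2\|_\infty)$. In particular, $H^r$ is a Banach algebra if $r>1/2$.
- (S2) For a finite complex measure $\nu$, $\|\nu\|_{-\beta}=\sup\{|\int\psi\,d\nu|:\|\psi\|_\beta\le1\}$. Hence $\|\psi\nu\|_{-\beta}\le C\|\psi\|_\beta\|\nu\|_{-\beta}$.
- (S3) If $\Phi\in C_c^\infty(\mathbb R)$ vanishes near zero, then $\psi\mapsto\Phi(\psi)$ is bounded and Lipschitz on bounded sets of real functions in $H^\beta$.

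If $Z$ is a square integrable function of $(X,V)$ and $\psi\in H^s$, then conditioning on $(X,V)$ gives
$$E\{Z\,D\psi(W)\}=E\{Z\psi(X)\},\qquad E|Z\,D\psi(W)|^2\le\|f_U\|_\infty\|D\psi\|_0^2\,E|Z|^2\le C\|\psi\|_\beta^2\,E|Z|^2. \tag{B.1}$$
Conditions B and C imply that $E(Y^2)\le C$.

**Lemma B.1.** *For $\gamma\in\mathcal G$ and real $t$, $\|e^{it\gamma}-1\|_\beta\le C\langle t\rangle^\beta$. Under Condition B, $\kappa$ is even and, for all real $t$ and $t'$,*
$$c\langle t\rangle^{-2\beta}\le\kappa(t)\le C,\qquad \kappa(t+t')\le C\langle t'\rangle^{2\beta}\kappa(t). \tag{B.2}$$

*Proof.* The function $q=e^{it\gamma}-1$ lies in $H^s$, by its power series. It vanishes outside $\mathcal I$ and is bounded by 2, so $\|q\|_0\le C$. Since $s>3/2$, both $\|\gamma'\|_\infty$ and $\|\gamma'\|_{s-1}$ are bounded. Applying (S1) to $q'=it\gamma'(1+q)$ gives
$$\|q\|_s\le\|q\|_{s-1}+\|q'\|_{s-1}\le C\langle t\rangle(1+\|q\|_{s-1}).$$
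By Hölder's inequality, $\|q\|_r\le\|q\|_0^{1-r/s}\|q\|_s^{r/s}$ for $0\le r\le s$. Taking $r=s-1$ yields $\|q\|_s\le C\langle t\rangle^s$. Taking $r=\beta$ then proves the first claim.

The last inequality in (B.2) now follows from (S2). Evenness follows by conjugation, and $\kappa\le C$ because $|A_t|\le1$. Finally,
$$C_2^{-1}\le\int(\omega_1e^{-itg})\,e^{itg}\,d\mu\le\|\omega_1e^{-itg}\|_\beta\,\kappa(t)^{1/2}\le C\langle t\rangle^\beta\kappa(t)^{1/2}.\qquad\square$$

### B.2 Proof of Theorem 4.1

Put $\Lambda=\int(\hat g-g)^2d\mu$. The next two lemmas assume (A1) and Conditions B and C, with any $a>1$.

**Lemma B.2.** $E(\Lambda^2)\le C/n$.

*Proof.* Let $Z$ be 1 or $Y$, and put $\xi(u)=(\mathbb P_1-E)(Ze^{-iuW})$, so that $E|\xi(u)|^2\le C/n$. By the Cauchy–Schwarz inequality,
$$|(\mathbb P_1-E)\{Z\,D\psi(W)\}|^2\le C\|\psi\|_s^2\int\langle u\rangle^{2\beta-2s}|\xi(u)|^2\,du .$$
The integral does not involve $\psi$, and its mean is $O(n^{-1})$ because $s>\beta+1/2$. By (S1), $\omega\gamma$ and $\omega\gamma^2$ are bounded in $H^s$ for $\gamma\in\mathcal G$. Hence $E\sup_{\mathcal G}|Q-EQ|^2\le C/n$.

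By (B.1), $EQ(\gamma)=\int(\gamma-g)^2d\mu-\int g^2d\mu$. Therefore $\Lambda\le2\sup_{\mathcal G}|Q-EQ|+n^{-1/2}$. $\square$

From (B.1) and the inequality $|e^{ix}-1-ix|\le x^2/2$, we have for $l=2,3$,
$$\sup_u\big|E\{\hat A_{t,l}(u)\mid\hat g\}-A_t(u)\big|\le t^2\Lambda/2 . \tag{B.3}$$
The following lemma handles the estimated denominator in (3.3), in the spirit of Neumann (1997).

**Lemma B.3.** *Let $\hat A$ be any continuous random function determined by the first two parts of the sample, and use it in place of $\hat A_{t,2}$ in (3.3). If $K$ is sufficiently large, then for all $t>0$,*
$$E|\hat\phi_V(t)-\phi_V(t)|^2\le C\,\frac{\min(t^2,1)}{n\kappa(t)}+Cr_t^2\,E\min\Big\{1,\ \frac{|\hat A-A_t|_t^2}{\kappa(t)}\Big\}. \tag{B.4}$$

*Proof.* Since $|A_t(u)|\le1$ and $2\beta-1>1$,
$$\kappa(t)-|A_t|_t^2\le C(K\langle t\rangle^{2\beta})^{1-2\beta}\le CK^{1-2\beta}\langle t\rangle^{-2\beta}.$$
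By (B.2) we can fix $K$ so that $|A_t|_t^2\ge\kappa(t)/2$ for all $t$.

Put $N_t=\hat B_t-z_t\hat A_{t,3}-\{\phi_V(t)-z_t\}A_t$, and let $E'$ denote expectation given the first two parts of the sample. We claim that, for any $v$ with $|v|_t=1$,
$$E'|(N_t,v)_t|^2\le C\min(t^2,1)\,(n^{-1}+\Lambda^2). \tag{B.5}$$
To see this, define
$$\psi(x)=\frac{\omega(x)}{2\pi}\int_{|u|\le K\langle t\rangle^{2\beta}}e^{iux}\,\overline{v(u)}\,\langle u\rangle^{-2\beta}\,du .$$
Then $\psi\in H^s$ and $\|\psi\|_\beta\le C|v|_t=C$. By linearity, $(\hat B_t-z_t\hat A_{t,3},v)_t=\mathbb P_3(S)$, where $S$ is as follows.

If $t>1$, then $S=e^{itY}D\psi(W)$. By (2.2) and (B.1), $E'N_t=0$ and $E'|S|^2\le C$.

If $t\le1$, then
$$S=(e^{itY}-1)D\psi(W)+D\big[\psi\{1-e^{it\hat g}(1-it\hat g)\}\big](W)-itY\,D(\psi e^{it\hat g})(W).$$
The function in braces has $H^\beta$ norm at most $Ct$, by its power series. Thus (B.1) gives $E'|S|^2\le Ct^2$. Also $|E'(N_t,v)_t|\le Ct^2\Lambda$, by (B.3). This proves (B.5).

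On the event $|\hat A-A_t|_t\le|A_t|_t/2$ we have $|\hat A|_t^2\ge\kappa(t)/8$, and
$$\tilde\phi_V(t)-\phi_V(t)=\frac{(N_t,\hat A)_t+\{\phi_V(t)-z_t\}(A_t-\hat A,\hat A)_t}{|\hat A|_t^2}.$$
Projection on the disc does not increase the error. So on this event, with $v=\hat A/|\hat A|_t$,
$$|\hat\phi_V(t)-\phi_V(t)|^2\le\frac{16}{\kappa(t)}\big\{|(N_t,v)_t|^2+r_t^2|\hat A-A_t|_t^2\big\},$$
and moreover $|\hat A-A_t|_t^2\le\kappa(t)$. Off this event, the error is at most $2r_t$ and $|\hat A-A_t|_t^2\ge\kappa(t)/8$. Now (B.4) follows from (B.5) and Lemma B.2. $\square$

It remains to bound the error of $\hat A_{t,2}$. For any $\psi$, $\|e_u\psi\|_\beta\le C(\|\psi\|_\beta+|u|^\beta\|\psi\|_0)$. Hence, by Lemma B.1,
$$\|\omega e_ue^{it\hat g}\|_\beta\le C(\langle t\rangle^\beta+|u|^\beta).$$
By (S1) and (B.1), the variance of $\hat A_{t,2}(u)$ given $\hat g$ is at most $Cn^{-1}\langle t\rangle^2(\langle t\rangle^{2\beta}+|u|^{2\beta})$. Integrate this against $\langle u\rangle^{-2\beta}$ over $|u|\le K\langle t\rangle^{2\beta}$, and add the squared bias from (B.3). Since $2\beta+2>4$, we obtain
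$$E|\hat A_{t,2}-A_t|_t^2\le Cn^{-1}\langle t\rangle^{2\beta+2}+Ct^4E(\Lambda^2)\le Cn^{-1}\langle t\rangle^{2\beta+2}.$$

If $a\ge\beta+1$, then $r_t^2\langle t\rangle^{2\beta+2}\le C\min(t^2,1)$, so the second term of (B.4) is at most a multiple of the first. If $\hat A=A_t$, the second term vanishes for every $a$. In either case the squared error is also at most $4r_t^2\le C\min(t^2,1)\langle t\rangle^{-2a}$. This proves (4.2).

The integrated bounds follow from the inversion formula for $F_V$ and Plancherel's identity, which give
$$\|\hat F_V^{(d)}-F_V^{(d)}\|_0^2=\frac1\pi\int_0^\infty t^{2d-2}|\hat\phi_V(t)-\phi_V(t)|^2\,dt.\qquad\square$$

### B.3 Proof of Theorem 4.2

We use Assouad's lemma (Tsybakov, 2009, Section 2.7) in its weighted form. Let densities $p_\theta$ and targets $G_\theta$ be indexed by the vertices $\theta$ of a finite-dimensional unit cube. Suppose that $\chi^2(p_\theta,p_{\theta'})\le1/n$ for neighbouring vertices, and that $\|G_\theta-G_{\theta'}\|_0^2\ge\sum_jw_j|\theta_j-\theta_j'|$ for all vertices. Then every estimator based on $n$ observations has maximal risk at least $c\sum_jw_j$, where $c>0$ is universal. Indeed, replacing the estimator by the nearest $G_\theta$ multiplies its loss by at most 4, and under the uniform prior each coordinate is then wrong with probability bounded below.

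Let $f_0$ be the standard logistic density. Each of its derivatives is bounded by a multiple of $f_0$, and its characteristic function decays exponentially. For a covered design, $g\in\mathcal G$ and $f_V\ge f_0/2$, the density of $(W,Y)$ satisfies
$$p(w,y)=\int f_U(w-x)f_V\{y-g(x)\}\,dF_X(x)\ge c\,f_W(w)f_0(y). \tag{B.6}$$

**Lemma B.4.** *Assume Condition A and a covered design. For any bounded measurable $\sigma$,*
$$\iint\frac{\big|\int f_U(w-x)\sigma(x,y)\,dF_X(x)\big|^2}{f_W(w)f_0(y)}\,dw\,dy\le C\,I(\sigma),\qquad I(\sigma)=\int\frac{\|\sigma(\cdot,y)F_X\|_{-\beta}^2}{f_0(y)}\,dy .$$

*Proof.* It suffices to prove that $\int|f_U*\nu|^2/f_W\le C\|\nu\|_{-\beta}^2$ for finite measures $\nu$ supported in $\mathcal I$. Fix a large $w_0$. On $|w|\le w_0$ we have $f_W\ge c$, so this part of the integral is bounded by Plancherel's identity and (A1).

For $|w|>w_0$, the bound $|f_U'|\le C_1f_U$ shows that $f_U(w-x)\asymp f_U(w)$, uniformly for $x$ in the support of $\omega_1$. Thus $f_W(w)\ge cf_U(w)$ and, by (A2) and (S2),
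$$|f_U*\nu(w)|\le\|\omega_1f_U(w-\cdot)\|_\beta\,\|\nu\|_{-\beta}\le Cf_U(w)\|\nu\|_{-\beta}.$$
Integrating over $|w|>w_0$ completes the proof. $\square$

Suppose that $\sigma(x,y)$ vanishes for $y$ outside a fixed compact set, and put $\tilde\sigma(x,t)=\int e^{ity}\sigma(x,y)\,dy$. Plancherel's identity in $y$ then gives
$$I(\sigma)\le C\int\|\tilde\sigma(\cdot,t)F_X\|_{-\beta}^2\,dt. \tag{B.7}$$

Choose a real $\eta\in C_c^\infty(\mathbb R)$ equal to 1 near $[-\pi,\pi]$. For $j\ge1$ put
$$\zeta_j(v)=j^{-2}\{\eta(v)\cos jv\}'',\qquad \delta_j^2=c_0\min\{j^{-2a},\ 1/(n\kappa(j))\}.$$
The $\zeta_j$ are uniformly bounded, are supported in a common compact set, and have zero integral and zero first moment. For every $N$ they satisfy $|\phi_{\zeta_j}(t)|\le C_N\langle|t|-j\rangle^{-N}$.

For $\theta\in\{0,1\}^J$ let $f_\theta=f_0+\sum_{j\le J}\theta_j\delta_j\zeta_j$. Since $a>1$, a small choice of $c_0$ ensures that $f_0/2\le f_\theta\le3f_0/2$. For large $N$ we have $\sum_jj^{-a}\langle|t|-j\rangle^{-N}\le C\langle t\rangle^{-a}$. Hence, if $M$ is large, all the distributions $F_\theta$ lie in $\mathcal F_a$.

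For $\sigma_j(x,y)=\zeta_j\{y-g(x)\}$, (B.7) and (B.2) give
$$I(\sigma_j)\le C\int|\phi_{\zeta_j}(t)|^2\kappa(t)\,dt\le C\kappa(j).$$
By (B.6) and Lemma B.4, two laws that differ only in $\theta_j$ have $\chi^2$ divergence at most $C\delta_j^2\kappa(j)$. This is at most $1/n$ if $c_0$ is small.

On $[-\pi,\pi]$ we have $f_\theta-f_0=-\sum\theta_j\delta_j\cos jv$ and $F_\theta-F_0=-\sum\theta_j\delta_jj^{-1}\sin jv$. By orthogonality, Assouad's lemma applies with $w_j=\pi\delta_j^2j^{2d-2}$. By (B.2), the integrand of (4.1) is at most $Cw_j$ on $[j-1,j]$. Letting $J\to\infty$ proves the theorem. $\square$

### B.4 Proof of Corollary 4.2

If $\kappa(t)\asymp\langle t\rangle^{-2\alpha}$, the two terms of the minimum in (4.1) cross at $t\asymp n^{1/(2a+2\alpha)}$, and integration gives the rates stated. A lower bound on $\kappa$ gives the corresponding upper bound on $R_{n,d}$. By (B.2), only large positive $t$ need be considered.

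*A stationary point of order $m$ implies $\kappa(t)\ge ct^{-2/m}$.* By Taylor's formula, $g(x)-g(x_0)=(x-x_0)^mG(x)$, where $G$ is twice continuously differentiable and $G(x_0)\ne0$. Take a smooth $\psi$, supported close to $x_0$, with $\psi(x_0)=1$. The substitution $z=(x-x_0)|G(x)|^{1/m}$ gives
$$\int\psi e^{itg}\,d\mu=e^{itg(x_0)}\int q(z)e^{\pm itz^m}dz,$$
where $q\in C_c^1(\mathbb R)$ and $q(0)>0$. The function $\Psi(y)=\int_0^ye^{\pm iz^m}dz$ is bounded and has limits at $\pm\infty$. By integration by parts and dominated convergence,
$$t^{1/m}\int q(z)e^{\pm itz^m}dz=-\int q'(z)\Psi(t^{1/m}z)\,dz\ \longrightarrow\ q(0)\{\Psi(\infty)-\Psi(-\infty)\}. \tag{B.8}$$
The factor in braces has modulus $2\Gamma(1+1/m)$ for even $m$, and $2\Gamma(1+1/m)\cos\{\pi/(2m)\}$ for odd $m$. It is therefore nonzero. The lower bound follows from (S2), and this proves (i).

*The first three rows of the table.* Let $m$ be the highest order of a stationary point, with $m=1$ if there is none. Divide $[x_1,x_2]$ into finitely many intervals, on each of which $|g^{(k)}|\ge c$ for some $1\le k\le m$. On such an interval,
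$$\Big|\int qe^{itg}\Big|\le Ct^{-1/k}\Big(\|q\|_\infty+\int|q'|\Big). \tag{B.9}$$
For $k\ge2$ this is van der Corput's inequality (Stein, 1993, Chapter VIII, Section 1.2). For $k=1$ it follows by integration by parts. Take $q=\psi f_X$, where $\|\psi\|_\beta\le1$. Since $\beta>1$, the last factor in (B.9) is bounded, so (S2) gives $\kappa(t)\le Ct^{-2/m}$. This settles the first two rows.

For the third row, suppose for definiteness that $f_X(x_2)>0$. Take a smooth, compactly supported $\psi$ with $\psi(x_1)=0$ and $\psi(x_2)=1$. Integration by parts and the Riemann–Lebesgue lemma give $t\,|\int\psi e^{itg}d\mu|\to f_X(x_2)/|g'(x_2)|$. Hence $\kappa(t)\ge ct^{-2}$.

*The last row.* For a small $c$ and $|u|\le ct$, the derivative of $ux+tg(x)$ has modulus at least $ct$ on $[x_1,x_2]$. Repeated integration by parts gives $A_t(u)=O(t^{-N})$ in this range, uniformly in $u$ and for every $N$. By Plancherel's identity, the range $|u|>ct$ contributes at most $Ct^{-2\beta}\|f_X\|_0^2$ to (2.3). The matching lower bound is in (B.2). $\square$

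### B.5 Proof of Theorem 4.3

Since $s>5$, the functions in $\mathcal G_n$ converge uniformly to $g_0$ together with their first four derivatives. For large $n$, each has a stationary point of order 2 near zero. The corresponding functions $q$ in (B.8) are supported in a common compact set, have uniformly bounded derivatives, and satisfy $q(0)\ge c$. The convergence in (B.8) is therefore uniform, and $\kappa(t)\ge c\langle t\rangle^{-1}$ throughout $\mathcal G_n$. The last part of Theorem 4.1 now gives (4.3). We prove (4.4) in three steps.

*Step 1: Construction.* The classes $\mathcal F_a$ shrink as $a$ increases, so we may assume that $3/2<a<\beta+1$. Put $\lambda=\min(\beta-3/2,1/2)$. Fix $\tau>0$ such that $\tau(1+\lambda)<1$ and $\tau(2\beta+1+\lambda)\le2(\beta+1-a)$. For a small $\varrho>0$, chosen below, put
$$T=n^\varrho,\qquad h=T^{-\tau},\qquad J=Th,\qquad \delta^2=c_0\,n^{-1}T^{2a-2}h^{-1-\lambda}.$$
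Then $J\to\infty$, and the choice of $\tau$ ensures that
$$T^{1-2a}+J^{-2\beta}\le2\,T^{2-2a}h^{1+\lambda}. \tag{B.10}$$

Let $k_0$ be a smooth, even probability density supported in $[-1/4,1/4]$, and put $k(v)=T^{3/2-a}k_0''(Tv)$. Then
$$|\phi_k(t)|\le C(T+|t|)^{1/2-a}\ \text{ for all }t,\qquad|\phi_k(t)|\ge cT^{1/2-a}\ \text{ for }T/2\le|t|\le3T. \tag{B.11}$$
Put $R=X^2$ and $f_1(v)=E\{k(v-R)\}$. By (B.9), $|\phi_R(t)|\le C\langle t\rangle^{-1/2}$. Hence $|\phi_{f_1}(t)|\le C\langle t\rangle^{-a}$. Also $\|f_1\|_\infty\le CT^{3/2-a}\to0$.

Choose a real $b\in C_c^\infty(0,\infty)$ equal to 1 on $[2\pi,4\pi]$. For integers $j\in[J,2J]$ define
$$b_j(y)=h^{-1/2}b(y/h)\cos(jy/h),\qquad\Delta_j(x)=|x|\,b_j(x^2)/f_X(0),\qquad\zeta_j=k'*b_j .$$
Each $\Delta_j$ is smooth and even. For large $n$ it is supported where $f_X=f_X(0)$. The image of the measure $\Delta_jF_X$ under $x\mapsto x^2$ then has density $b_j$. Our alternatives are
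$$g_\theta=g_0+\delta\sum_j\theta_j\Delta_j,\qquad f_\theta=f_0+f_1+\delta\sum_j\theta_j\zeta_j,\qquad\theta_j\in\{0,1\}.$$

The functions $f_1$ and $\zeta_j$ are supported in a fixed compact set, and have zero integral and zero first moment. Each of
$$n^{1/2}\delta,\quad\|f_1''\|_\infty,\quad\sum_j\|\Delta_j\|_s,\quad\sum_j\Big\{\|\zeta_j\|_\infty+\|\zeta_j'\|_\infty+\sup_t\langle t\rangle^a|\phi_{\zeta_j}(t)|\Big\}$$
is $O(T^{C})$, with an exponent that does not depend on $\varrho$. We can therefore fix $\varrho$ so small that, for large $n$, we have $g_\theta\in\mathcal G_n$, $F_\theta\in\mathcal F_a$ and $f_0/2\le f_\theta\le3f_0/2$, and that Taylor's formula gives
$$f_\theta\{y-g_\theta(x)\}=(f_0+f_1)(y-x^2)+\delta\sum_j\theta_j\{\sigma_{j1}(x,y)-\sigma_{j2}(x,y)\}+O(n^{-3/4})f_0(y). \tag{B.12}$$
This holds uniformly in $\theta$, in $y$, and in $x$ in the support of $f_X$, with
$$\sigma_{j1}(x,y)=\zeta_j(y-x^2)-\Delta_j(x)f_1'(y-x^2),\qquad\sigma_{j2}(x,y)=\Delta_j(x)f_0'(y-x^2).$$

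*Step 2: Neighbouring alternatives are hard to distinguish.* Substituting $x=h^{1/2}z$ shows that the Fourier transform of $\Delta_jF_X$ at $u$ is
$$h^{1/2}\int|z|\,b(z^2)\cos(jz^2)\,e^{iuh^{1/2}z}\,dz .$$
The integrand vanishes near $z=0$. For $|u|\le cj$, repeated integration by parts shows that the transform is $O(j^{-N})$ for every $N$. Using Plancherel's identity for $|u|>cj$, we get $\|\Delta_jF_X\|_{-\beta}^2\le CJ^{-2\beta}$. The function $x\mapsto\omega_1(x)f_0'(y-x^2)$ has $H^\beta$ norm at most $Cf_0(y)$. Hence (S2) gives
$$I(\sigma_{j2})\le CJ^{-2\beta}. \tag{B.13}$$

Next, $\tilde\sigma_{j1}(\cdot,t)F_X=-it\phi_k(t)\,\nu_t$, where
$$d\nu_t(x)=e^{itx^2}\{\phi_{b_j}(t)-\phi_R(t)\Delta_j(x)\}f_X(x)\,dx .$$
This measure is even, and its total mass is $\phi_{b_j}(t)\phi_R(t)-\phi_R(t)\phi_{b_j}(t)=0$. Consequently $\int\psi\,d\nu_t=\int\psi_*\,d\nu_t$, where $\psi_*(x)=\{\psi(x)+\psi(-x)\}/2-\psi(0)$.

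Let $\|\psi\|_\beta\le1$. By Sobolev embedding, $\psi'$ is Hölder continuous with exponent $\lambda$ and bounded constant. Thus
$$|\psi_*'(x)|\le C|x|^\lambda,\qquad|\psi_*(x)|\le C|x|^{1+\lambda}.$$
In particular, $\psi_*(x)f_X(x)/x$ is continuous and compactly supported, and its derivative is $O(|x|^{\lambda-1})$, which is integrable. One integration by parts gives
$$\Big|\int\psi_*(x)e^{itx^2}f_X(x)\,dx\Big|\le C\langle t\rangle^{-1}.$$
The function $z\mapsto\psi_*(\sqrt{hz})\,b(z)$ and its derivative are $O(h^{(1+\lambda)/2})$. Another integration by parts gives
$$\Big|\int\psi_*(x)e^{itx^2}\Delta_j(x)f_X(x)\,dx\Big|=h^{1/2}\Big|\int\psi_*(\sqrt{hz})\,b(z)\cos(jz)\,e^{ithz}dz\Big|\le\frac{Ch^{1+\lambda/2}}{\langle|t|h-j\rangle}.$$
By (S2), these two bounds imply that
$$\|\nu_t\|_{-\beta}^2\le C\langle t\rangle^{-2}|\phi_{b_j}(t)|^2+C\langle t\rangle^{-1}h^{2+\lambda}\langle|t|h-j\rangle^{-2}.$$
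From (B.11), $|\phi_k(t)|^2\le CT^{1-2a}$ and $|t|\,|\phi_k(t)|^2\le CT^{2-2a}$. Also $\|b_j\|_0\le C$. Therefore (B.7) gives
$$I(\sigma_{j1})\le C\int t^2|\phi_k(t)|^2\|\nu_t\|_{-\beta}^2\,dt\le C\,(T^{1-2a}+T^{2-2a}h^{1+\lambda}). \tag{B.14}$$

Combine (B.6), Lemma B.4, (B.10) and (B.12)–(B.14). Two laws of $(W,Y)$ that differ only in $\theta_j$ have $\chi^2$ divergence at most
$$C\delta^2T^{2-2a}h^{1+\lambda}+Cn^{-3/2}=Cc_0n^{-1}+Cn^{-3/2}.$$
This is at most $1/n$ if $c_0$ is small and $n$ is large.

*Step 3: The error distributions are well separated.* Let $\theta$ and $\theta'$ differ in $H\ge1$ coordinates, and put $B=\sum_j(\theta_j-\theta_j')b_j$. Then $F_\theta-F_{\theta'}=\delta\,k*B$. Orthogonality of the cosines on $[2\pi,4\pi]$ gives $\|B\|_0^2\ge\pi H$.

For every $N$, $|\phi_{b_j}(t)|\le C_Nh^{1/2}\langle|t|h-j\rangle^{-N}$. Outside the set $T/2\le|t|\le3T$ we have $\big||t|h-j\big|\ge J/2$ for each $j$. So the $L^2$ norm of $\phi_B$ outside that set tends to zero, uniformly in $\theta$ and $\theta'$. By (B.11), for large $n$,
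$$\|F_\theta-F_{\theta'}\|_0^2\ge c\,\delta^2T^{1-2a}H .$$
Assouad's lemma now bounds the minimax risk below by
$$cJ\delta^2T^{1-2a}=c\,c_0\,n^{-1}h^{-\lambda}=c\,c_0\,n^{-1+\varrho\tau\lambda}.$$
This proves (4.4) for any $\epsilon<\varrho\tau\lambda$. $\square$

### B.6 Proof of Theorem 4.4

Put $p=\omega_1f_X$ and $q=\omega_1gf_X$. By (B.1), $\mathbb P_2\{D(\omega_1e_u)(W)\}$ and $\mathbb P_2\{Y\,D(\omega_1e_u)(W)\}$ are unbiased for $\phi_p(u)$ and $\phi_q(u)$, with variances at most $C\langle u\rangle^{2\beta}/n$. Truncate them to $|u|\le u_n=n^{1/(2s+2\beta+1)}$ and invert the Fourier transform. Then project, in $H^\beta$, on the set of real functions of norm at most $L$. Call the results $\hat p$ and $\hat q$. The quantity $\xi=\|\hat p-p\|_\beta+\|\hat q-q\|_\beta$ satisfies
$$E(\xi^2)\le C\,(n^{-1}u_n^{4\beta+1}+u_n^{-2(s-\beta)})\le C\rho_n,\qquad\rho_n=n^{-1+\epsilon_s}.$$

Choose a real $\Phi\in C_c^\infty(0,\infty)$ with $\Phi(y)=1/y$ on $[1/L,L]$. This interval contains the values of $p$ on $\mathcal I$. Put $g_1=q\,\Phi(p)$ and $\check g=\hat q\,\Phi(\hat p)$. Then $g_1=g$ on $\mathcal I$, and $\|\check g-g_1\|_\beta\le C\xi$ by (S1) and (S3).

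Let $\check A_t$ be the Fourier transform of $\omega\hat pe^{it\check g}$. Then $\check A_t-A_t$ is the transform of $m_te^{itg}\mu$, where
$$m_t=\{1+(\hat p-p)\Phi(p)\}\,e^{it(\check g-g_1)}-1 .$$
If $\langle t\rangle\xi\le1$, the power series of the exponential gives $\|m_t\|_\beta\le C\langle t\rangle\xi$. By (S2), it follows that in all cases
$$\min\{1,\ |\check A_t-A_t|_t^2/\kappa(t)\}\le C\min(1,\langle t\rangle^2\xi^2).$$

Define $\check\phi_V$ and $\check F_V$ as in Section 3.3, but with $\check A_t$ in place of $\hat A_{t,2}$ when $t>1$. For $t\le1$, the proof of (4.2) did not require $a\ge\beta+1$, so that bound still holds. For $t>1$, Lemma B.3 and the bound $4r_t^2$ give
$$E|\check\phi_V(t)-\phi_V(t)|^2\le C\min\Big\{t^{-2a},\ \frac1{n\kappa(t)}\Big\}+Ct^{-2a}\min(1,t^2\rho_n).$$
Integrating the last term against $t^{-2}$ gives $O(\rho_n)$, which proves the first assertion.

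For the density, fix $\vartheta$ with $(2a-1)/(2a)<\vartheta<\min(1,a-1/2)$. This is possible because $a>1$. The integral of the last term over $t>1$ is $O(\rho_n^\vartheta)$. Since $\kappa\le C$, we have $R_{n,1}\ge cn^{-(2a-1)/(2a)}$. Hence $\rho_n^\vartheta\le CR_{n,1}$ as soon as $\vartheta(1-\epsilon_s)\ge(2a-1)/(2a)$, and this holds for all sufficiently large $s$. $\square$
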